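# Optimal concentration under auxiliary information: Neyman projection and Hoeffding's exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical measure $\mathbb P_n$ satisfies the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities under every distribution. We ask whether they survive when $\mathbb P_n$ is corrected to match finitely many known expectations. Their exponent $2n\varepsilon^2$ is lost by the informed empirical measure $\mathbb P_n^I$, by both Kullback–Leibler projections, and by every $\alpha$-projection. We define a projection $\mathbb P_n^\star$, based on Neyman's $\chi^2$ divergence, which keeps this exponent for every sample size and every such information. We also compute the best worst-case exponent among all estimators that satisfy the information. It equals the exact exponent of $\mathbb P_n$ if and only if $\varepsilon\le\varepsilon_0\approx0.3725$, and $\mathbb P_n^\star$ attains it for all $\varepsilon\le0.79$. For a bounded information, $\mathbb P_n^\star$ has the same variance reduction as $\mathbb P_n^I$. Under a correlation condition, its Kolmogorov–Smirnov tail at level $\lambda$ is then at most $Ce^{-c\lambda^2}$ times the classical one, for all $n$ and $\lambda\le\varepsilon_0\sqrt n$.

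*Keywords:* auxiliary information, information geometry, empirical processes, empirical likelihood, Pinsker inequality, large deviations.

*AMS Subject Classification:* 62B11; 62G30; 60E15; 60F10.

## 1 Introduction

A sample often comes with exact knowledge of some expectations of its distribution $P$. Reweighting the sample so that it reproduces these values is standard practice in surveys, from the adjusted tables of Deming and Stephan [8] to calibration [9]. The usual justification is a smaller asymptotic variance. But the uncorrected empirical measure has guarantees that hold for every $P$ and every $n$, namely Hoeffding's inequality [12] and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16]. We ask whether a true information can be incorporated without losing them.

Arradi-Alaoui [5] projects $\mathbb P_n$ on the constraints in the two dual senses of information geometry [4]. The two projections $\mathbb P_n^{(1)}$ and $\mathbb P_n^{(2)}$ share a linear approximation $\mathbb P_n^I$, and the first order theory does not separate these three measures. It is shown in [5] that $\sqrt n(\mathbb P_n^I-P)$ is eventually more concentrated than the empirical process, for a fixed distribution and a fixed deviation level. Non-asymptotic results for raking, with constants that depend on the partitions, are given in [3].

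Finer comparisons have generally favoured the empirical likelihood $\mathbb P_n^{(1)}$, through its bias [18] or through large deviations [14], although [15] shows that large deviation claims for moment tests need qualifications. Exponential error bounds for parameter estimators are in [19]. Maximizing the likelihood under the constraints may put mass outside the sample [11], and [13] bounds the bias of such an estimator. To our knowledge, the optimal distribution-free exponent of a measure that satisfies the information has not been determined. The immediate bound, obtained by projecting in the supremum norm and using the triangle inequality, gives $n\varepsilon^2/2$ instead of $2n\varepsilon^2$.

We determine this exponent and attain it. The measure $\mathbb P_n^I$ minimizes Pearson's $\chi^2$ divergence. We use the dual divergence, Neyman's $\chi^2$, modified on weights below $1/(3n)$. The main step is a sharp Pinsker inequality that remains valid after projection on a convex set. It is false for the maximum likelihood projection. The matching lower bound shows that the only unavoidable harm comes from an empty stratum, and that it appears exactly when $\varepsilon>\varepsilon_0$. We do not optimize the polynomial factors in front of the exponentials.

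Section 2 introduces the exponents. In Section 3 we define $\mathbb P_n^\star$ and compare it with $\mathbb P_n^I$. Section 4 contains the Pinsker inequality. In Section 5 we prove the concentration bounds and their optimality, show that the usual projections fail, and compare with the classical empirical process. Section 6 applies the results to quantiles.

## 2 Framework

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P$ on a measurable space $\mathcal X$, and let $g:\mathcal X\to\mathbb R^m$ be measurable. The auxiliary information is that $P$ belongs to
$$\mathcal M=\{Q\text{ probability measure on }\mathcal X:\ Q\|g\|<\infty,\ Qg=0\}.$$
We write $\mathbf g=(1,g^T)^T$ and $e_0=P\mathbf g=(1,0,\dots,0)^T$. When the empirical variance of $g$ is invertible, $\mathbb P_n^I=\sum_ip_i\delta_{X_i}$, where $p_i$ is the unique affine function of $g(X_i)$ such that $\mathbb P_n^I\mathbf g=e_0$.

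We set $\|Q-Q'\|_{TV}=\sup_A|Q(A)-Q'(A)|$. Outer probability is used for events that may not be measurable. The constant $C_m$ depends only on $m$ and may change from line to line.

Let $\mathrm{kl}(q,p)$ be the Kullback–Leibler divergence between Bernoulli laws, and set
$$L(\varepsilon)=\min_{0<p\le1-\varepsilon}\mathrm{kl}(p+\varepsilon,p),\qquad 0<\varepsilon<1.$$
Hoeffding's inequality states that $\mathbb P(\mathbb P_nf-Pf\ge\varepsilon)\le e^{-nL(\varepsilon)}\le e^{-2n\varepsilon^2}$ for every $f$ with values in $[0,1]$.

We use a parametrization of $L$ equivalent to that of [10]. For $\tau>0$ set
$$a=\frac{\tau}{e^\tau-1},\quad b=a+\tau=ae^\tau,\quad p_\tau=\frac{1-a}{\tau},\quad \varepsilon_\tau=(b-1)p_\tau=\tau p_\tau(1-p_\tau).$$
By differentiation,
$$\Lambda_0(\tau):=\max_{0\le p\le1}\{\log(1-p+pe^\tau)-\tau p\}=a-1-\log a=b-1-\log b,$$
and the maximum is attained at $p_\tau$. The function $\Lambda_0$ is strictly convex, and its derivative $\varepsilon_\tau$ increases from $0$ to $1$. We have $\mathrm{kl}(p+\varepsilon,p)\ge\tau\varepsilon-\Lambda_0(\tau)$, with equality at $(p_\tau,\varepsilon_\tau)$. Hence $L$ is the convex conjugate of $\Lambda_0$, and
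$$L(\varepsilon_\tau)=\mathrm{kl}(bp_\tau,p_\tau),\qquad L'(\varepsilon_\tau)=\tau,\qquad \tau(1-\varepsilon_\tau)=1+a(b-2).\tag{1}$$

The number $b$ increases with $\tau$. Let $\tau_0\approx1.5936$ be the value at which $b=2$, that is, $\tau_0=2(1-e^{-\tau_0})$. Set
$$\varepsilon_0=\varepsilon_{\tau_0}=1-1/\tau_0\approx0.3725.$$
Define $\Lambda=\Lambda_0$ on $[0,\tau_0]$ and
$$\Lambda(\tau)=\Lambda_0(\tau_0)+\tau-\tau_0-\log(\tau/\tau_0),\qquad\tau>\tau_0.$$
This function is convex and $C^1$. Its conjugate is
$$J(\varepsilon)=\begin{cases}L(\varepsilon),&\varepsilon\le\varepsilon_0,\\[2pt] L(\varepsilon_0)+\log\dfrac{1-\varepsilon_0}{1-\varepsilon},&\varepsilon>\varepsilon_0.\end{cases}$$
Comparing derivatives by means of (1) shows that $J(\varepsilon)<L(\varepsilon)$ for $\varepsilon>\varepsilon_0$.

Finally set $J^\star(\varepsilon)=\max_{0\le\tau\le3\tau_0}\{\tau\varepsilon-\Lambda(\tau)\}$. Since $\Lambda'(\tau)\le\tau/4$ and $3\tau_0>4$,
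$$J^\star(\varepsilon)\ge2\varepsilon^2\ \text{ on }[0,1],\qquad J^\star(\varepsilon)=J(\varepsilon)\ \text{ for }\varepsilon\le\varepsilon_1:=1-\frac1{3\tau_0}\approx0.7908.\tag{2}$$
The ratio $\Lambda(\tau)/\tau^2$ is bounded away from $0$ on $]0,3\tau_0]$. So the maximizing $\tau$ in $J^\star(\varepsilon)$ satisfies
$$\tau\le C_0\varepsilon,\qquad J^\star(\varepsilon)\le C_0\varepsilon^2\tag{3}$$
for an absolute constant $C_0$.

## 3 A projection for Neyman's divergence

### 3.1 Existence and duality

For $q\in[0,\infty[^n$ write $\nu_q=\frac1n\sum_iq_i\delta_{X_i}$. Let $\mathcal W_0$ be the set of $q$ such that $\nu_q\le Q$ for some $Q\in\mathcal M$. Its closure $\mathcal W$ is convex and compact.

For $k\ge1$ and $x>0$ define
$$\psi_k(x)=\begin{cases}1/x,&x\ge1/k,\\ k^2x-2k\log(kx),&x\le1/k,\end{cases}\qquad w_k(x)=-\psi_k'(x)=\begin{cases}1/x^2,&x\ge1/k,\\ 2k/x-k^2,&x\le1/k.\end{cases}$$
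We set $\psi_k(0)=+\infty$. The function $\psi_k$ is decreasing and strictly convex.

**Proposition 1.** *Almost surely, $\sum_i\psi_k(q_i)$ has a unique minimizer $q^\star$ on $\mathcal W$, and its coordinates are positive. Moreover there is a function $v=\xi^T\mathbf g$, with $\xi\in\mathbb R^{m+1}$, such that*
$$v\ge0\ \ P\text{-a.e.},\qquad v(X_i)\ge w_k(q_i^\star)\ \text{ for all }i,\qquad Pv\le\frac1n\sum_iq_i^\star w_k(q_i^\star).\tag{4}$$

*Proof.* Let $S$ be the set of $x$ such that $\mathbf g(x)$ lies in the support of the law of $\mathbf g(X_1)$. Almost surely every $X_i$ is in $S$. Let $\mathcal C$ be the convex cone generated by $\mathbf g(S)$.

A linear form that is nonnegative on $\mathcal C$ and nonpositive at $e_0=P\mathbf g$ vanishes at $\mathbf g(X_1)$ almost surely. It then vanishes on $\mathcal C$ and at $e_0$. So $e_0$ cannot be properly separated from $\mathcal C$, and it lies in the relative interior of $\mathcal C$.

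If $e_0-\nu_q\mathbf g\in\mathcal C$, then finitely many atoms complete $\nu_q$ into an element of $\mathcal M$, so $q\in\mathcal W_0$. In particular $\mathcal W_0$ contains a vector with positive coordinates. The first assertion follows by compactness and strict convexity. With $w_i=w_k(q_i^\star)$, the first order condition is
$$\sum_iw_iq_i\le\sum_iw_iq_i^\star,\qquad q\in\mathcal W.\tag{5}$$

For $y\in\mathcal C$ set
$$\Gamma(y)=\sup\Big\{\frac1n\sum_iw_iq_i:\ q\ge0,\ y-\nu_q\mathbf g\in\mathcal C\Big\}.$$
This function is finite, nonnegative, concave and positively homogeneous. Let $\xi$ be a supergradient at $e_0$. By homogeneity $\Gamma(y)\le\xi^Ty$ on $\mathcal C$, with equality at $e_0$.

Thus $v=\xi^T\mathbf g$ is nonnegative on $S$. Taking $q_i=n$ and the other coordinates zero gives $v(X_i)\ge\Gamma(\mathbf g(X_i))\ge w_i$. Finally $Pv=\Gamma(e_0)$, which is bounded by means of (5). ∎

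Since $q^\star$ is positive and is a limit of points of $\mathcal W_0$, the following measure exists.

**Definition 2.** We denote by $\mathbb P_n^{\star,k}$ any element of $\mathcal M$ such that $\mathbb P_n^{\star,k}\ge(1-1/n)\nu_{q^\star}$. The *Neyman projection* is $\mathbb P_n^\star=\mathbb P_n^{\star,3}$.

**Remark 3.** Our bounds hold however the remaining mass is placed. The factor $1-1/n$ is only there because $\mathcal W_0$ need not be closed. If $Q$ puts weights $q_i/n$ on distinct sample points, Neyman's divergence $\int(d\mathbb P_n/dQ-1)^2dQ$ equals $\frac1n\sum_i1/q_i-1$, which explains the name.

### 3.2 Equivalence with the informed empirical measure

Assume that $\Sigma=\mathrm{Var}_Pg$ is invertible. By [5], on any $P$-Donsker class with a square integrable envelope, $\sqrt n(\mathbb P_n^I-P)$ converges in distribution to
$$G_I(f)=G(f)-\mathrm{cov}_P(g,f)^T\Sigma^{-1}G(g),$$
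where $G$ is the $P$-Brownian bridge.

**Proposition 4.** *If $g$ is bounded and $\Sigma$ is invertible, then $\|\mathbb P_n^\star-\mathbb P_n^I\|_{TV}=O_p(1/n)$. Hence $\sqrt n(\mathbb P_n^\star-P)\Rightarrow G_I$ on every uniformly bounded $P$-Donsker class.*

*Proof.* Set $\Theta_n=\mathbb P_n\mathbf g\mathbf g^T$ and $\xi_n=\Theta_n^{-1}(\mathbb P_n\mathbf g-e_0)=O_p(n^{-1/2})$. Then $np_i=1-\xi_n^T\mathbf g(X_i)$.

We look for weights $q_i=(1+2\xi^T\mathbf g(X_i))^{-1/2}$. With $r(u)=(1+2u)^{-1/2}-1+u=O(u^2)$, the equation $\nu_q\mathbf g=e_0$ reads
$$\xi=\xi_n+\Theta_n^{-1}\mathbb P_n\big(\mathbf g\,r(\xi^T\mathbf g)\big).$$
With probability tending to one, the right side maps the ball of radius $2\|\xi_n\|$ into itself. Brouwer's theorem then gives a solution $\xi=\xi_n+O_p(1/n)$. Hence $\max_i|q_i-np_i|=O_p(1/n)$.

With probability tending to one, $v=1+2\xi^T\mathbf g$ is nonnegative on $\mathcal X$ and $w_3(q_i)=v(X_i)$. If $\nu_{q'}\le Q\in\mathcal M$, then $\nu_{q'}v\le Qv=\nu_qv$. So $q$ satisfies the first order condition (5), and $q=q^\star$. As $\nu_q$ is a probability measure, $\|\mathbb P_n^\star-\nu_q\|_{TV}\le1/n$. ∎

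## 4 A Pinsker inequality for the projection

For a nonnegative integrable function $Z$, define the concave functional
$$\mathcal L(Z)=n\,(\mathbb P_n\log Z-PZ+1).$$
Set also $\Delta=\frac1n\sum_i(1-q_i^\star)_+$. We call $(k,\tau)$ *admissible* if $1\le k/\max(1,\tau/\tau_0)\le3$. In particular, $(3,\tau)$ is admissible for all $\tau\in\,]0,3\tau_0]$.

**Theorem 5.** *Let $(k,\tau)$ be admissible. Almost surely there is an affine function $Z_0$ of $g$, nonnegative $P$-a.e., such that for every measurable $f:\mathcal X\to[0,1]$,*
$$\tau(\mathbb P_n^{\star,k}f-Pf)-\Lambda(\tau)\le\frac{\mathcal L(Z_0+\tau f)+\tau}{n}.\tag{6}$$
*If $k=3$ and $\tau\le\tau_0$, one may add $c_0\Delta^2$ to the left side, where $c_0>0$ is an absolute constant.*

*Proof.* The choice of $\psi_k$ is dictated by the following lemma.

**Lemma 6.** *There exist $\zeta\ge0$, $\mu>0$ and $\kappa\ge\zeta+\tau$ such that, for all $q>0$ and $t\in[0,1]$, the number $z=\zeta+\mu w_k(q)+\tau t$ satisfies*
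$$q(z-\kappa)+\kappa-1-\log z\le\Lambda(\tau).\tag{7}$$
*If $k=3$ and $\tau\le\tau_0$, one may add $c_0(1-q)_+^2$ to the left side.*

*Proof.* Assume first that $\tau\le\tau_0$. Then
$$b\le2,\qquad ab=\frac{(\tau/2)^2}{\sinh^2(\tau/2)}\le1,\qquad a+b=\tau\coth(\tau/2)\le4-\tau_0<\frac52.$$
Take
$$\zeta=a(1-b/2),\qquad\mu=ab/2,\qquad\kappa=a+b-ab=2\zeta+\tau.$$

The left side of (7) is convex in $t$, so it suffices to treat $t\in\{0,1\}$. Use the variable $u=(w_k(q)-1)/2\in\,]-1/2,\infty[$, and regard $q$ as a function of $u$. Then $z=c(1+du)$, where $(c,d)=(a,b)$ if $t=0$ and $(c,d)=(b,a)$ if $t=1$. Since $\Lambda(\tau)=c-1-\log c$, the right side of (7) minus the left side equals $d\cdot H(u)$, where
$$H(u)=\frac{\log(1+du)}d+c-1-q\,\big(c(1+u)-1\big).$$
We have $H(0)=0$. It remains to show that $uH'(u)\ge0$. Set $u_k=(k^2-1)/2\in[0,4]$.

For $u\le u_k$ we have $q=(1+2u)^{-1/2}$ and $q'=-q^3$. Hence
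$$H'(u)=\frac1{1+du}-\frac{1+cu}{(1+2u)^{3/2}}=\frac{u\,\varphi(u)}{(1+du)(1+2u)^{3/2}},$$
where
$$\varphi(u)=\frac{(1+2u)^{3/2}-1}{u}-(a+b)-abu=3\int_0^1\sqrt{1+2su}\,ds-(a+b)-abu.$$
The function $\varphi$ is concave, and
$$\varphi(-1/2)=\tfrac12(2-a)(2-b)\ge0,\qquad\varphi(4)=\tfrac{13}2-(a+b)-4ab\ge0.$$
So $\varphi\ge0$ on $[-1/2,4]$, which settles this range.

For $u\ge u_k$ we have $k/q=1+u+u_k$ and $q'=-q^2/k$. Hence
$$H'(u)=\frac1{1+du}-\frac{q^2}k(1+cu_k).$$
Here $q^2(1+2u)=2kq-k^2q^2\le1$. Moreover $(1+2u)/(1+du)$ is nondecreasing, because $d\le2$. Therefore
$$(1+2u)H'(u)\ge\frac{k^2}{1+du_k}-\frac{1+cu_k}k=k^2H'(u_k)\ge0.$$
This proves (7) for $\tau\le\tau_0$.

For the refinement, let $k=3$. Since $\varphi(0)\ge1/2$, concavity gives $\varphi\ge3/8$ on $[0,1]$. Thus $H(u)\ge u^2/84$ on $[0,1]$. By convexity of $w_3$ we have $u\ge1-q$, and $H$ is nondecreasing on $[0,\infty[$. As $d\ge2-\tau_0>2/5$, we may take $c_0=1/210$.

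Finally let $\tau=s\tau_0$ with $s>1$. At $\tau_0$ the constants above are $\zeta=0$, $\mu=2-\tau_0$ and $\kappa=\tau_0$. Apply (7) with parameters $(k/s,\tau_0)$ at the point $sq$, and use $w_{k/s}(sq)=w_k(q)/s^2$. For $z=(2-\tau_0)w_k(q)/s+\tau t$ this gives
$$q(z-\tau)+\tau_0-1-\log(z/s)\le\Lambda(\tau_0).$$
By the definition of $\Lambda$, this is (7) with $\zeta=0$, $\mu=(2-\tau_0)/s$ and $\kappa=\tau$. ∎

We return to the theorem. Write $q=q^\star$ and $\bar q=\frac1n\sum_iq_i\le1$. With $v$ as in (4), set
$$Z_0=\zeta+\mu v,\qquad Z=Z_0+\tau f,\qquad z_i=\zeta+\mu w_k(q_i)+\tau f(X_i)\le Z(X_i).$$
Definition 2, applied to $1-f$, gives $\mathbb P_n^{\star,k}f\le\nu_qf+1-\bar q+1/n$. By (4) and (7),
$$\begin{aligned}\tau(\mathbb P_n^{\star,k}f-Pf)+PZ-\frac\tau n&\le\frac1n\sum_iq_iz_i+(\zeta+\tau)(1-\bar q)\\&\le\frac1n\sum_iq_i(z_i-\kappa)+\kappa\ \le\ \Lambda(\tau)+1+\mathbb P_n\log Z.\end{aligned}$$
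This is (6). The refinement follows from $\Delta^2\le\frac1n\sum_i(1-q_i)_+^2$. ∎

The same argument gives a purely geometrical statement.

**Corollary 7.** *On a finite set, let $R$ be a probability measure and $\mathcal K$ a compact convex set of probability measures. Let $Q$ minimize $\sum_{R(x)>0}R(x)\psi_3(Q(x)/R(x))$ on $\mathcal K$. Then, for every $P\in\mathcal K$,*
$$KL(R\|P)\ge J^\star(\|Q-P\|_{TV})\ge2\|Q-P\|_{TV}^2.$$

*Proof.* We may assume $KL(R\|P)<\infty$, so that the minimum is finite. Let $w=w_3(Q/R)$ on the support of $R$ and $w=0$ elsewhere. The first order condition gives $Pw\le Qw$.

For a set $A$, put $z=\zeta+\mu w+\tau1_A$. Integrate (7) against $R$ and use $z\le\kappa$ outside its support. This gives $Qz-1-R\log z\le\Lambda(\tau)$. Hence
$$\tau(Q(A)-P(A))-\Lambda(\tau)\le R\log z-Pz+1\le KL(R\|P).$$
It remains to maximize over $A$ and $\tau\le3\tau_0$. ∎

## 5 Concentration

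### 5.1 Hoeffding and DKW inequalities for an arbitrary information

When $\mathcal X=\mathbb R$, we denote by $F$, $\mathbb F_n$ and $\mathbb F_n^\star$ the distribution functions of $P$, $\mathbb P_n$ and $\mathbb P_n^\star$.

**Theorem 8.** *For all $g$, $P\in\mathcal M$, $n\ge1$, $\varepsilon\in\,]0,1]$ and measurable $f:\mathcal X\to[0,1]$,*
$$\mathbb P(|\mathbb P_n^\star f-Pf|\ge\varepsilon)\le C_m(1+n\varepsilon^2)^{2m+2}e^{-nJ^\star(\varepsilon)}.\tag{8}$$
*If $\mathcal X=\mathbb R$, then*
$$\mathbb P(\|\mathbb F_n^\star-F\|_\infty\ge\varepsilon)\le C_m(1+n\varepsilon^2)^{2m+5}e^{-nJ^\star(\varepsilon)}.\tag{9}$$
*In particular, for all $\lambda>0$,*
$$\mathbb P(\sqrt n\|\mathbb F_n^\star-F\|_\infty\ge\lambda)\le C_m(1+\lambda^2)^{2m+5}e^{-2\lambda^2}.$$
*For $\varepsilon_1<\varepsilon<1$ and $k=1/(\tau_0(1-\varepsilon))$, the measure $\mathbb P_n^{\star,k}$ satisfies (8) and (9) with $J$ in place of $J^\star$, and with a constant that also depends on $\varepsilon$.*

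*Proof.* We need a bound on the empirical likelihood ratio that does not depend on $n$. Results of this type are known for multinomials [1], for one constraint [17], and in general with a factor polynomial in $n$ [2]. The following crude version suffices. Its proof uses the volume argument of [7].

**Lemma 9.** *Let $V$ be a space of integrable functions that contains the constants and has dimension at most $d+1$. Let $W=\sup\{\mathcal L(Z):Z\in V,\ Z\ge0\ P\text{-a.e.}\}$. Then, for $0<\eta\le1/3$,*
$$\mathbb Ee^{(1-3\eta)W}\le(2/\eta^2)^d.$$

*Proof.* Almost surely, the values of a fixed basis of $V$ at each $X_i$ form a vector in the support of its law. Linear inequalities valid $P$-a.e. then hold at the sample points, so we may identify functions that are equal $P$-a.e.

The set $K=\{h\in V:Ph=0,\ h\ge-1\}$ is convex. It is compact because $P|h|\le2$ on $K$. We may assume that it has dimension $d\ge1$, and we write $dh$ for the Lebesgue measure on it. Since $\log PZ\le PZ-1$,
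$$W=\max_{h\in K}\ell(h)\ge0,\qquad\text{where }\ \ell(h)=\sum_i\log(1+h(X_i)).$$

Set $D(h)=nP(\sqrt{1+h}-1)^2=2n(1-P\sqrt{1+h})$. This function is convex and $D(0)=0$. For $x\ge0$,
$$x^{1-\eta}\le(1-2\eta)x+2\eta\sqrt x,\qquad\frac2{1+x}\le1-\frac{x-1}2+(\sqrt x-1)^2.$$
Taking $x=1+h$ gives
$$\mathbb Ee^{(1-\eta)\ell(h)}\le e^{-\eta D(h)}\le e^{-D(\eta h)},\qquad\mathbb Ee^{-\ell(h/2)}\le e^{D(h)}.$$

Let $\omega=\int_Ke^{-D}dh$ and $\pi(dh)=\omega^{-1}e^{-D(h)}dh$. Define
$$M=\frac1\omega\int_Ke^{(1-\eta)\ell(h)}dh,\qquad Y=-\int_K\big(\ell(h/2)+D(h)\big)\,\pi(dh).$$
Then $\mathbb EM\le\eta^{-d}$ by a change of variable, and $\mathbb Ee^Y\le1$ by Jensen's inequality.

Let $\hat h$ maximize $\ell$, and set $\gamma=\eta(1-\eta)$. Restrict the integral in $M$ to the points $(1-\eta)\hat h+\eta h/2$ with $h\in K$. By concavity of $\ell$, then by $D\ge\gamma D$ and Jensen's inequality,
$$M\ge(\eta/2)^de^{(1-\eta)^2W}\int_Ke^{\gamma\ell(h/2)+D(h)}\pi(dh)\ge(\eta/2)^de^{(1-\eta)^2W-\gamma Y}.$$
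Hölder's inequality now yields
$$\mathbb Ee^{(1-\eta)^2W/(1+\gamma)}\le\big((2/\eta)^d\,\mathbb EM\big)^{1/(1+\gamma)}(\mathbb Ee^Y)^{\gamma/(1+\gamma)}\le(2/\eta^2)^d.$$
We conclude since $(1-\eta)^2/(1+\gamma)\ge(1-\eta)^3\ge1-3\eta$. ∎

*One function.* Let $\tau$ be the maximizer in $J^\star(\varepsilon)$, and let $V$ be spanned by $f$ and the coordinates of $\mathbf g$. Apply Theorem 5 to $f$ and to $1-f$. The event in (8) then implies $W\ge nJ^\star(\varepsilon)-\tau$. Lemma 9 with $\eta=1/(3+3x)$ gives
$$\mathbb P(W\ge x)\le C_m(1+x)^{2m+2}e^{-x},\qquad x\ge0.$$
Together with (3), this proves (8).

*The distribution function.* We bound the right side of (6) uniformly over indicators of half-lines. For this purpose the quantile transformation lets us assume that $P$ is uniform on $[0,1]$, with $g\circ F^{-1}$ in place of $g$. Let
$$W^*=\sup_{s,Z_0}\mathcal L(Z_0+\tau1_{[0,s]}),$$
where $Z_0$ ranges over the a.e. nonnegative affine functions of $g$. We claim that
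$$\mathbb P(W^*\ge x)\le C_m(1+n\tau^2)(1+x)^{2m+4}e^{-x},\qquad x\ge0.\tag{10}$$
The functions $1_{]s,1]}$ are treated by symmetry, so (9) follows from (3), (6) and (10).

Set $\eta=1/(5+5x)$, $\theta=\tau(1-\eta)/\eta$ and $N=\lceil n\theta^2\rceil+1$. Let $W_j$ be the variable of Lemma 9 for the span of $\mathbf g$ and $1_{[0,j/N]}$.

Write $s=j/N-t$ with $0\le t\le1/N$. Put $Z=Z_0+\tau1_{[0,s]}$ and $Z'=1+\theta1_{]s,j/N]}$. The function $(1-\eta)Z+\eta Z'$ is a nonnegative element of that span. By concavity,
$$(1-\eta)\mathcal L(Z)\le W_j-\eta\mathcal L(Z').$$

Let $B(t)$ count the observations in $]j/N-t,j/N]$. The process $M_t=(nt-B(t))/(1-t)$ is a martingale starting at $0$, and
$$-\mathcal L(Z')=(nt-B(t))\log(1+\theta)+nt\big(\theta-\log(1+\theta)\big)\le\theta\sup_{t\le1/N}M_t+\tfrac12=:Y_j.$$
For $u\ge0$ we have $\mathbb Ee^{u(nt-B(t))}\le e^{ntu^2/2}$. Since $N\ge2$, Doob's $L^2$ inequality gives
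$$\mathbb Ee^{Y_j}\le4e^{1/2}\,\mathbb Ee^{\theta M_{1/N}}\le4e^{5/2}.$$
By Hölder's inequality with exponents $1/(1-\eta)$ and $1/\eta$, and by Lemma 9,
$$\mathbb Ee^{(1-4\eta)(W_j+\eta Y_j)}\le4e^{5/2}(2/\eta^2)^{m+1}.$$
Finally $e^{(1-5\eta)W^*}\le\sum_{j=1}^Ne^{(1-4\eta)(W_j+\eta Y_j)}$, and Markov's inequality gives (10).

The last assertion of the theorem follows in the same way, with $\tau=k\tau_0=1/(1-\varepsilon)$. ∎

**Remark 10.** Theorem 8 allows any $g$, whereas Proposition 4 requires $g$ bounded. This cannot be avoided, by an argument in the manner of Bahadur and Savage [6]. Let $g$ be unbounded and let $P\in\mathcal M$ have a finite invertible $\Sigma$. Suppose that $T_nf=\mathbb P_n^If+o_p(n^{-1/2})$ under $P$ for each bounded $f$.

Choose $x_n$ with $\|g(x_n)\|\ge n$ and $\theta_n=g(x_n)/\|g(x_n)\|\to\theta$. The map $h\mapsto P(hg)$ sends the bounded centred functions onto $\mathbb R^m$. So there are uniformly bounded centred $h_n$ with $P(h_ng)=-\theta_n$. There is also $f:\mathcal X\to[0,1]$ such that $\beta=\Sigma^{-1}\mathrm{cov}_P(g,f)$ satisfies $\beta^T\theta\ne0$.

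The samples from $P_n'=(1+th_n/\sqrt n)P$ are contiguous to those from $P$, and under $P_n'$,
$$\sqrt n(T_nf-P_n'f)=\sqrt n(\mathbb P_n-P_n')(f-\beta^Tg)+t\beta^T\theta+o_p(1).$$
Adding a mass $O(n^{-3/2})$ at $x_n$ and normalizing brings $P_n'$ into $\mathcal M$, and changes the law of the sample by $o(1)$. As $t$ is arbitrary, $T_n$ cannot satisfy (8).

### 5.2 The optimal exponent

Take $\mathcal X=\mathbb R$, fix $m\ge1$, and define
$$r_n(\varepsilon)=\sup_g\ \inf_T\ \sup_{P\in\mathcal M}\ \sup_{0\le f\le1}\ \mathbb P(|Tf-Pf|\ge\varepsilon).$$
Here $g$ is such that $\mathcal M\ne\emptyset$, and $T$ ranges over the maps from samples of size $n$ to $\mathcal M$.

**Theorem 11.** *For every $\varepsilon\in\,]0,1[$,*
$$\lim_{n\to\infty}-\frac1n\log r_n(\varepsilon)=J(\varepsilon).$$
*The measure $\mathbb P_n^\star$ attains this exponent for all $\varepsilon\le\varepsilon_1$ simultaneously.*

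*Proof.* By Theorem 8 and (2), only a lower bound on $r_n$ is needed.

Write $\min(\varepsilon,\varepsilon_0)=\varepsilon_\tau$ and $p=p_\tau$. Let $\delta_0\ge0$ solve $(1-\delta_0)\varepsilon_\tau+\delta_0=\varepsilon$. Then $J(\varepsilon)=\mathrm{kl}(p+\varepsilon_\tau,p)-\log(1-\delta_0)$. Given $\eta>0$, we can therefore choose $\delta\in\,]\delta_0,1[$ and integers $0<j<N$ such that
$$(1-\delta)(j/N-p)+\delta(1-1/N)\ge\varepsilon,\qquad D:=\mathrm{kl}(j/N,p)-\log(1-\delta)\le J(\varepsilon)+\eta.$$

Partition $\mathbb R$ into intervals $S_1,\dots,S_N,B_1,\dots,B_N$, and pick $x_i\in S_i$ and $y_i\in B_i$. Let the first coordinate of $g$ be $1_{\cup_iB_i}-\delta$, and let the others vanish.

For $A\subset\{1,\dots,N\}$ of size $j$ and $l\le N$, define $P_{A,l}\in\mathcal M$ as follows. It spreads the mass $(1-\delta)p$ evenly on $\{x_i:i\in A\}$ and the mass $(1-\delta)(1-p)$ evenly on the other $x_i$. It puts the mass $\delta$ at $y_l$. Set
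$$U_{A,l}=\bigcup_{i\in A}S_i\ \cup\ \bigcup_{i\ne l}B_i.$$
For any $Q\in\mathcal M$, let $A$ index the $j$ heaviest $S_i$ and let $B_l$ be the lightest $B_i$. Then $Q(U_{A,l})-P_{A,l}(U_{A,l})\ge\varepsilon$.

Let $R$ be uniform on $\{x_1,\dots,x_N\}$. For any estimator $T$, there is thus a pair $(A,l)$ such that the event
$$\mathcal E=\{T(U_{A,l})-P_{A,l}(U_{A,l})\ge\varepsilon\}$$
has $R^{\otimes n}$-probability at least $1/(N2^N)$. Since $KL(R\|P_{A,l})=D$, the law of large numbers for the log-likelihood ratio gives
$$P_{A,l}^{\otimes n}(\mathcal E)\ge e^{-n(D+\eta)}\Big(\frac1{N2^N}-o(1)\Big),$$
uniformly in $T$. We conclude by letting $\eta\to0$. ∎

**Remark 12.** With $g=0$ and without the intervals $B_i$, the same argument shows that $L(\varepsilon)$ is the optimal exponent in the absence of information. So the worst-case price of satisfying a true information is exactly $L(\varepsilon)-J(\varepsilon)$, and it vanishes if and only if $\varepsilon\le\varepsilon_0$. We do not know whether a single estimator attains $J$ on the whole of $]0,1[$.

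### 5.3 The usual projections

We say that an estimator $T_n$ is *carried by the sample* if it is a signed measure on the sample with $T_n\mathbf g=e_0$, whenever $0$ is interior to the convex hull of the $g(X_i)$. This covers $\mathbb P_n^I$, $\mathbb P_n^{(1)}$, $\mathbb P_n^{(2)}$ and the $\alpha$-projections with $\alpha\ge1$.

For $\alpha=1-2\beta<1$, an *$\alpha$-projection* on $\mathcal M$ is a measure $Q\in\mathcal M$ with $Q\ge\nu_q$, where $q$ maximizes $\sum_iq_i^{1-\beta}/(1-\beta)$ on $\mathcal W$. For $\beta=1$ this sum is read as $\sum_i\log q_i$, which gives the maximum likelihood estimator of [11, 13].

**Proposition 13.** *Let $T_n$ be one of these estimators and let $\varepsilon\in\,]0,1[$. There exist a real step function $g$ on $\mathbb R$, a continuous $P\in\mathcal M$ and a half-line $A_1$ such that*
$$\limsup_{n\to\infty}-\frac1n\log\mathbb P\big(T_n(A_1)-P(A_1)\ge\varepsilon\big)<L(\varepsilon).$$
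*The left side can be made arbitrarily small if $T_n$ is carried by the sample or if $\beta>1$. If $0<\beta\le1$ and $\varepsilon=0.6$, it can be made at most $\log2<2\varepsilon^2$.*

*Proof.* Split $\mathbb R$ into consecutive intervals $A_1,A_2,A_3$. We describe $g$ and the measures by their values on these intervals, and we write $R_j=\mathbb P_n(A_j)$.

By strict concavity, the weights of an $\alpha$-projection are constant on each interval. Its masses therefore maximize $\sum_{R_j>0}R_j^\beta Q_j^{1-\beta}/(1-\beta)$ under the constraint, with the same convention at $\beta=1$.

For $0<p<q=p+\varepsilon<1$ and $0<\delta<\varepsilon$, take
$$P=(p,\ \delta,\ 1-p-\delta),\qquad g=(1-q,\ \varepsilon/\delta-q,\ -q).$$
The feasible masses form a segment which contains $P$ and has the endpoint $Q^\circ=(q,0,1-q)$.

*Estimators carried by the sample.* If $R_2=0$ and $R_1R_3>0$, the constraints force $T_n(A_1)=q$. This event has exponent $-\log(1-\delta)$, which is arbitrarily small.

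*The case $0<\beta\le1$.* Let $R=(r,0,1-r)$ with $0<r<1$. The derivative of the objective at $Q^\circ$ in the direction of $P$ is
$$-\varepsilon\Big(\frac rq\Big)^\beta+(\varepsilon-\delta)\Big(\frac{1-r}{1-q}\Big)^\beta.$$
Define $r_\delta$ by $\frac{r_\delta}{1-r_\delta}=(1-\frac\delta\varepsilon)\frac q{1-q}$. If $r\ge r_\delta$, the derivative is nonpositive, so $T_n(A_1)=q$. By Stirling's formula, the exponent is at most
$$I(\delta)=\mathrm{kl}(r_\delta,p)-(1-r_\delta)\log\Big(1-\frac\delta{1-p}\Big).$$
Write $\varepsilon=\varepsilon_\tau$ and choose $p=p_\tau$. Then $I(0)=L(\varepsilon)$. Since $\varepsilon=\tau p(1-p)$,
$$I'(0)=-\frac{\tau q(1-q)}\varepsilon+\frac{1-q}{1-p}=\frac{1-q}{1-p}\Big(1-\frac qp\Big)<0.$$
For $\varepsilon=0.6$, the choice $p=0.2$ and $\delta=0.5$ gives $r_\delta=0.4$ and $I(\delta)=\log2$.

*The case $\beta>1$.* Fix $0<p<1-\varepsilon$. For large $M$ take $g=(1,0,-M)$ and $P=(p,\ 1-p-p/M,\ p/M)$. Suppose that $R_3\ge\eta:=M^{-(1-1/\beta)/2}$.

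If $R_2=0$ then $Q_2=0$. Otherwise the first order condition is
$$(R_1^\beta+R_3^\beta M^{\beta-1})\,Q_1^{-\beta}=(1+1/M)(R_2/Q_2)^\beta,$$
which gives $Q_2\le2\eta$. In both cases $Q_1\ge1-2\eta-1/M\ge p+\varepsilon$ for large $M$. The event $R_3\ge\eta$ has probability at least $(p/M)^{\lceil\eta n\rceil}$, and $\eta\log(M/p)\to0$ as $M\to\infty$. ∎

### 5.4 Comparison with the classical empirical process

The comparison in [5] is made at a fixed level $\lambda$. For $\mathbb P_n^\star$ we obtain one that is uniform up to the large deviation scale.

**Theorem 14.** *Let $\mathcal X=\mathbb R$. Assume that $F$ is continuous, that $g$ is bounded, and that $\gamma(t)=P(g1_{]-\infty,t]})\ne0$ whenever $0<F(t)<1$. There are $c,C>0$, depending on $P$ and $g$, such that for all $n\ge1$ and $0<\lambda\le\varepsilon_0\sqrt n$,*
$$\mathbb P(\sqrt n\|\mathbb F_n^\star-F\|_\infty\ge\lambda)\le Ce^{-c\lambda^2}\,\mathbb P(\sqrt n\|\mathbb F_n-F\|_\infty\ge\lambda).$$

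*Proof.* Write $\varepsilon=\lambda/\sqrt n=\varepsilon_\tau$, so that $\tau\le\tau_0$. We may assume $|g_j|\le1$ for all $j$.

*Lower bound for $\mathbb F_n$.* Choose $t$ with $F(t)=p_\tau$, and set $B=n\mathbb F_n(t)$. The number $q=bp_\tau$ stays in a compact subset of $]0,1[$.

Under the binomial law with parameter $q$, the standardized variable has a bounded fourth moment. So under that law the event $0\le B-nq\le C\sqrt n$ has probability at least $c$, uniformly in $n$. The likelihood ratio of $p_\tau$ to $q$ is $\exp(-nL(\varepsilon)-\tau(B-nq))$. By (3),
$$\mathbb P(\|\mathbb F_n-F\|_\infty\ge\varepsilon)\ge c\,e^{-nL(\varepsilon)-C\lambda}.$$
This settles bounded values of $\lambda$. For large $\lambda$, it suffices to bound the informed tail by a polynomial in $\lambda$ times $e^{-nL(\varepsilon)-c\lambda^2}$.

*The two ends of the line.* Apply Doob's inequality to the martingale of Section 5.1. For $p_1\le1/2$ and $u>0$,
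$$\mathbb P\Big(\sup_{F(t)\notin[p_1,1-p_1]}|\mathbb F_n(t)-F(t)|\ge\frac\varepsilon2\Big)\le4\exp\Big(-\frac{un\varepsilon}2+np_1(e^{2u}-1-2u)\Big).$$
Take $u=4(C_0+1)\varepsilon$ and a sufficiently small absolute constant $p_1$. The bound is then at most $4e^{-nL(\varepsilon)-\lambda^2}$.

By compactness, there is $\rho\in\,]0,1/2]$ such that $\max_j|\gamma_j(t)|\ge\rho$ whenever $F(t)\in[p_1,1-p_1]$. Set $\delta=\rho^2/16$ and assume $\lambda\ge1/\delta$.

*Large corrections.* Suppose $\Delta\ge\delta\varepsilon$. The refined form of Theorem 5, together with (10), gives the required bound with $c=c_0\delta^2$.

*Small corrections.* Suppose $\Delta<\delta\varepsilon$ and $\|\mathbb F_n^\star-F\|_\infty\ge\varepsilon$. We have $\|\mathbb P_n^\star-\mathbb P_n\|_{TV}\le\Delta+1/n\le2\delta\varepsilon$. Hence
$$\max_j|\mathbb P_ng_j|\le4\delta\varepsilon,\qquad|\mathbb F_n(t)-F(t)|\ge(1-3\delta)\varepsilon\ \text{ for some }t.$$
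By the bound at the two ends, we may assume $F(t)\in[p_1,1-p_1]$. Then one of the $2m$ laws $P'=(1\pm\rho\varepsilon g_j)P$ has a distribution function at distance at least $(1+\sigma)\varepsilon$ from $\mathbb F_n$, where $\sigma=\rho^2-3\delta$.

On this event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\frac{dP^{\otimes n}}{dP'^{\otimes n}}\le e^{(4\rho\delta+\rho^2)\lambda^2}.$$
When $g=0$, the measure $\mathbb P_n$ satisfies Definition 2. So (9) applies to $\mathbb F_n$ under $P'$. By convexity,
$$J^\star((1+\sigma)\varepsilon)\ge(1+\sigma)L(\varepsilon)\ge L(\varepsilon)+2\sigma\varepsilon^2.$$
Since $2\sigma-4\rho\delta-\rho^2\ge\rho^2/2$, the required bound follows. ∎

**Remark 15.** The condition on $\gamma$ holds as soon as one coordinate of $g$ is monotone and not $P$-a.e. zero. It also holds in the examples of Proposition 13, where $g$ is positive on $A_1$ and negative on $A_3$. In those examples with $\varepsilon\le\varepsilon_0$, the ratio of the informed tail to the classical one grows exponentially at $\lambda=\varepsilon\sqrt n$. So Theorem 14 fails for $\mathbb P_n^I$, $\mathbb P_n^{(1)}$, $\mathbb P_n^{(2)}$ and every $\alpha$-projection.

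## 6 Informed empirical quantiles

Let $\mathcal X=\mathbb R$. For $\alpha\in\,]0,1[$ set $q_{n,\alpha}^\star=\inf\{t:\mathbb F_n^\star(t)\ge\alpha\}$. These quantiles have the reduced variance found in [5], and they also satisfy a distribution-free bound.

**Corollary 16.** *For all $g$, $P\in\mathcal M$, $n\ge1$ and $\varepsilon\in\,]0,1/2[$, with probability at least $1-C_m(1+n\varepsilon^2)^{2m+5}e^{-nJ(\varepsilon)}$,*
$$F^{-1}(\alpha-\varepsilon)\le q_{n,\alpha}^\star\le F^{-1}(\alpha+\varepsilon)\qquad\text{for all }\alpha\in\,]\varepsilon,1-\varepsilon[.$$
*Assume moreover that $g$ is bounded, that $\Sigma$ is invertible, and that $F$ has a positive derivative at $q_\alpha=F^{-1}(\alpha)$. Then*
$$\sqrt n(q_{n,\alpha}^\star-q_\alpha)\Rightarrow\mathcal N\Big(0,\ \frac{\alpha(1-\alpha)-\gamma(q_\alpha)^T\Sigma^{-1}\gamma(q_\alpha)}{F'(q_\alpha)^2}\Big).$$

*Proof.* The inequalities hold on the event $\|\mathbb F_n^\star-F\|_\infty<\varepsilon$, so the first assertion follows from (2) and (9). By Proposition 4, $\sqrt n(\mathbb F_n^\star-F)$ converges to $G_I$ indexed by the half-lines. The functional delta method for quantiles then gives the limit $-G_I(1_{]-\infty,q_\alpha]})/F'(q_\alpha)$. ∎
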